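# Between the Rational and the Ex Post Rational Price: Two-Stage Spline Solutions of Euler Equations with Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the two-stage spline solution of an Euler equation estimates when the number of knots is proportional to the sample size. For a general sieve below an explicit spectral threshold, we derive the exact limiting mean squared error and show that there is no many-instrument bias. With quantile knots, the error equals the variance decomposition of Shiller's ex post rational price, discounted at the ratio of knots to observations. For step functions of a scalar state we obtain the whole limit law on both sides of the threshold. It increases in convex order from the rational price to Shiller's price, and it shows that the threshold is sharp. Under a covariance condition, no second-stage roughness penalty restores consistency. Below the threshold, smoothing after solving attains the usual nonparametric rate. We assume a bounded discount factor and a positive transition density of approximately low rank, close the sample in a circle, and measure errors at the observed states. When the discount factor can reach or exceed one, the limits hold for a generic rate of time preference.

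Keywords: Euler equation, B-splines, many instruments, ex post rational price, smoothing transform.

JEL classification: C14, C26, G12.

## 1. Introduction

In consumption-based asset pricing, the price-dividend (P/D) ratio solves an Euler equation. Most solution methods begin by specifying a parametric law for the state. Cui, Hong and Li (n.d., henceforth CHL) avoid this step. They read the equation as a regression with endogenous regressors and apply two-stage least squares (2SLS), with the same B-splines in both stages. They advise taking many knots $K$ and leaving the smoothing to a second-stage penalty. Their theory has $K/T\to0$, while their application has $K=50$ and $T=277$.

That application presents the fitted price and Shiller's ex post rational price as rival measures. They are in fact the two ends of one family. With one observation per knot interval, the first stage interpolates. The estimator then solves the Euler equation with the expectation removed, which is Shiller's construction. This paper asks what lies between the two ends.

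We give three answers.

1. **Excess volatility has an exact formula.** With quantile knots and $K/T\to\tau$, the limiting mean squared error is $\sum_{j\ge0}\tau^{j+1}s_j$. Here $s_j$ is the variance of the discounted news arriving $j+1$ periods ahead, and $\tau$ must lie below a spectral threshold. Shiller's price corresponds to $\tau=1$. An operator version holds for general sieves.
2. **For step functions the whole law can be found.** It is that of a present value on a random tree, and its mean is the true P/D ratio for every $\tau$. From the threshold onward its variance is infinite.
3. **The order of solving and smoothing matters.** Under a covariance condition, the penalized estimator errs by at least a multiple of $K/T$ with quantile knots, whatever the penalty level. Smoothing the unpenalized solution avoids this loss below the threshold.

All results assume a bounded discount factor and a transition density that is bounded below and of approximately low rank. They concern in-sample errors, with the last observation linked to the first. When the discount factor can reach one and the sieve is proportionally large, the limit theorems treat the time discount factor as generic (Assumption 3.4).

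There are two technical difficulties. The sample pricing operator need not be a contraction, and with a bounded number of observations per knot it does not converge to the population operator. We bound the numerator and denominator in Cramer's rule, using the randomness that remains in the order of the observations once their values are known.

Section 2 reviews related work, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Literature Review

Sieve estimation of pricing operators is studied by Christensen (2017) and CHL with $K/T\to0$. Our comments refer to CHL's working paper, not to its published version (Cui, Hong and Li, 2021). Borovička and Stachurski (2021) characterize the existence of prices by a spectral radius.

With a constant discount factor, the same estimator is least-squares temporal difference learning (Bradtke and Barto, 1996). Lazaric, Ghavamzadeh and Munos (2012) bound its in-sample error by a contraction argument. Duan, Wang and Wainwright (2021) and Chen and Qi (2022) obtain optimal rates. The closest proportional limit is that of Brellmann et al. (2024), who use random features, a ridge penalty and a constant discount factor. We need no randomness in the basis, and the discount factor may exceed one.

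Ex post rational prices and their variance bounds are due to Shiller (1981), LeRoy and Porter (1981) and Grossman and Shiller (1981). Chen, Kelly and Malamud (2025) derive excess volatility from high-dimensional learning about one-period assets. The bias in our Theorem 3.4 is of the type studied by Bekker (1994). Here it is the penalty that creates it.

Our limit law is a fixed point of a smoothing transform (Durrett and Liggett, 1983). Chen, Litvak and Olvera-Cravioto (2017) obtain such a limit for PageRank under a contraction condition.

Several proof ideas are borrowed. Bounding the coefficients of a characteristic polynomial comes from Basak and Zeitouni (2020) and Bordenave, Chafaï and García-Zelada (2022). Coste, Lambert and Zhu (2022) apply it to sums of permutation matrices. Hall, Puder and Sawin (2018) use irreducible exterior powers to study expected characteristic polynomials. Reordering a Markov sample is in the spirit of Diaconis and Freedman (1980). Bordenave, Qiu and Zhang (2020) bound the spectrum of a randomly permuted sparse bistochastic matrix. Our matrices need be neither sparse nor stochastic.

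## 3. Methodology

### 3.1. Identification

Let $\{X_t\}$ be a stationary Markov chain on a Borel subset of Euclidean space. It has invariant law $\pi$, transition operator $P$, and transition density $p$ with respect to $\pi$. Write $m$ for the growth-adjusted discount factor. The P/D ratio solves
$$f(X_t)=\mathbb E\big[m(X_{t+1})\{1+f(X_{t+1})\}\mid X_t\big].$$
Put $A_sg=P(m^sg)$, and let $r(\cdot)$ denote the spectral radius on $L^\infty(\pi)$.

**Assumption 3.1.** *$\inf p>0$, and $p(x,y)=\sum_j\phi_j(x)\psi_j(y)$ with $\|\phi_j\|_\infty\|\psi_j\|_\infty=O(j^{-k})$ for every $k$.*

By Fourier expansion, this covers Lebesgue transition densities $k(\mu(x),y)$ on a compact rectangle, with $k$ smooth and positive and $\mu$ bounded and measurable. Truncated Gaussian autoregressive, threshold and ARCH models are examples.

**Assumption 3.2.** *$\inf m>0$, $\bar m=\sup m<\infty$, and $r(A_1)<1$.*

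Then $f=\sum_{j\ge1}A_1^j1$ is bounded. Let $\xi=m(1+f)$, and let $\sigma^2=P\xi^2-f^2$ be the conditional variance of the pricing shock. The ex post rational ratio is
$$F_t^*=\sum_{j\ge1}m(X_{t+1})\cdots m(X_{t+j}).$$
It has conditional mean $f(X_t)$, and its martingale decomposition gives
$$\operatorname{Var}(F_t^*\mid X_t)=\sum_{j\ge0}A_2^j\sigma^2(X_t).\tag{1}$$

### 3.2. Estimation

We identify a function with its vector of values at $X_1,\dots,X_T$ and write $\|g\|_T^2=T^{-1}\sum_tg_t^2$. Let $\Pi$ be the orthogonal projection on the span of the basis functions, and let $M=\operatorname{diag}(m)$.

Like Shiller's price, the estimator needs a terminal convention. We set $X_{T+1}=X_1$, which affects only the last observation, and let $(Sg)_t=g_{t+1}$ be the cyclic shift. The 2SLS fitted values solve
$$\hat f=\Pi SM(1+\hat f).\tag{2}$$
If $\Pi=I$, this is the recursion satisfied by $F^*$. The penalized estimator $\hat f_\lambda$ of CHL minimizes
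$$\|\Pi\{SM(1+g)-g\}\|^2+\lambda\operatorname{pen}(g)\tag{3}$$
over the sieve. Their difference penalty is unchanged when a constant is added to $g$.

Call a data-dependent matrix *equivariant* if permuting the observations permutes its rows and columns accordingly. Projections on fixed bases and on splines with quantile knots are equivariant.

**Assumption 3.3.** *$\Pi$ is equivariant, and:*

*(i) $\|g-\Pi g\|_T\to_p0$ for every bounded $g$, and $\|f-\Pi f\|_T=O_p(T^{-\alpha})$ for some $\alpha\in(0,1/2]$;*

*(ii) there is an operator $H$ such that, for all bounded $g_1,g_2$,*
$$T^{-1}\sum_{s,t}\Pi_{st}^2\,g_1(X_s)g_2(X_t)\to_p\int g_1\,Hg_2\,d\pi .$$

The *leverage operator* $H$ preserves positivity and satisfies $H1\le1$. It vanishes when $\operatorname{rank}\Pi=o(T)$. We impose no condition on the eigenvalues of the Gram matrix.

**Assumption 3.4.** *One of the following holds:*

*(a) $H=0$;*

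*(b) $\bar m<1$;*

*(c) $m=\beta m_0$, where $\beta$ is drawn independently of the data from a density on a compact interval, at each point of which the other hypotheses hold.*

Under (c), probabilities include the draw of $\beta$, limits are evaluated at $\beta$, and the interval may be arbitrarily short. The purpose is to exclude exact resonances, in which a few observations form a loop with compounded discount equal to one.

### 3.3. Asymptotics

**Theorem 3.1 (Excess Volatility).** *Suppose Assumptions 3.1–3.4 hold and $r(HA_2)<1$. With probability approaching one, (2) has a unique solution. For every bounded $g$,*
$$\frac1T\sum_tg(X_t)\{\hat f_t-f(X_t)\}^2\to_p\int gV\,d\pi,\qquad\text{where } V=H(\sigma^2+A_2V).\tag{4}$$

The mean squared error thus solves an Euler equation of its own, with pricing operator $HA_2$. The next result shows that the error averages out.

**Theorem 3.2 (No Many-Instrument Bias).** *Under the hypotheses of Theorem 3.1, let $G$ be equivariant with operator norm at most one and Frobenius norm $\|G\|_F$. For every $\delta>0$,*
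$$\|G(\hat f-f)\|_T^2=O_p\big(\|G\|_F^2/T+T^{\delta-2\alpha}\big).$$

For step functions we can go past the threshold. Let the state space be $[0,1]$ and let $\pi$ have density $\pi'$. For $\tau\in(0,\infty)$, put $F^{(0)}=0$ and
$$F^{(\ell+1)}(x)=\frac1N\sum_{i=1}^Nm(Y_i)\{1+F_i^{(\ell)}(Y_i)\},\qquad N-1\sim\text{Poisson}\big(\pi'(x)/\tau\big).\tag{5}$$
The $Y_i$ are independent draws of the next state given $x$, independent of $N$, and the $F_i^{(\ell)}$ are independent copies. Built on one random tree, $F^{(\ell)}(x)$ increases to a limit $F_\tau(x)$. Put
$$h(x)=\mathbb E(1/N)=\tau\big(1-e^{-\pi'(x)/\tau}\big)/\pi'(x).$$
Write $F^*(x)$ for $F_t^*$ given $X_t=x$, and $\le_{cx}$ for convex order.

**Theorem 3.3 (Limit Law).** *Suppose Assumptions 3.1, 3.2 and 3.4(b) or (c) hold, with $p$, $m$ and $\pi'>0$ continuous. Use splines of degree zero on $K$ equal cells, with $K/T\to\tau\in(0,\infty)$. Then (2) has a unique solution with probability approaching one. For every continuous $\varphi(x,y)$ that is uniformly Lipschitz in $y$,*
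$$\frac1T\sum_t\varphi(X_t,\hat f_t)\to_p\int\mathbb E\,\varphi\big(x,F_\tau(x)\big)\,\pi(dx).$$
*Moreover:*

*(i) For $\tau<\tau'$, we have $f(x)\le_{cx}F_\tau(x)\le_{cx}F_{\tau'}(x)\le_{cx}F^*(x)$. The two ends are the limits in law as $\tau\to0$ and $\tau\to\infty$.*

*(ii) $\operatorname{Var}F_\tau=\sum_{j\ge0}(hA_2)^j(h\sigma^2)$, which is finite if and only if $r(hA_2)<1$. If $r(hA_2)\ge1$, then $\|\hat f-f\|_T\to_p\infty$.*

*(iii) If $\bar m>1$, then $\mathbb P(F_\tau(x)>y)\ge cy^{-C}$ for all $y\ge1$ and some $c,C>0$.*

For these cells $H$ is multiplication by $h$. Part (ii) therefore shows that the threshold in Theorem 3.1 cannot be raised.

**Theorem 3.4 (Penalization).** *Suppose Assumptions 3.1–3.2 hold, $\Pi$ is equivariant, the sieve contains the constants, and the penalty is unchanged by adding a constant. Suppose also that*
$$\kappa(x)=\operatorname{Cov}\{m(X_{t+1}),\xi(X_{t+1})\mid X_t=x\}\ge\kappa_0>0.$$
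*Then, for every $\delta>0$,*
$$\inf_{\lambda\ge0}\|\hat f_\lambda-f\|_T\ \ge\ \frac{\kappa_0}{(1+\bar m)^2}\,\frac{\operatorname{rank}\Pi}{T}-O_p(T^{\delta-1/2}).$$

The bound covers every data-driven choice of $\lambda$, including generalized cross-validation. For nonconstant $m$, the covariance condition holds if the states are independent, or if $m$ and $f$ are monotone in the same direction.

### 3.4. Implementation

By *quantile knots* we mean knots placed between order statistics, so that the counts in the $K\le T$ knot intervals differ by at most one.

**Proposition 1.** *Suppose Assumption 3.1 holds on $[0,1]$, with $\pi'$ bounded away from zero. Use splines of fixed degree $d$ with quantile knots, $K\to\infty$ and $K/T\to\tau\in[0,1]$. Then $H=\tau I$, and the first part of Assumption 3.3(i) holds. If $f$ is Hölder of order $\nu\le d+1$, then $\|f-\Pi f\|_T=O_p\{(1/K+\log T/T)^\nu\}$.*

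This suggests solving first and smoothing afterwards. In the setting of Proposition 1, suppose that Assumptions 3.2 and 3.4 hold, that $\tau\,r(A_2)<1$, and that $K\ge T^{c+1/(2\nu+1)}$ for some $c>0$. Let $G$ project on splines of degree $d$ with about $T^{1/(2\nu+1)}$ equidistant knots. We may take $\alpha>\nu/(2\nu+1)$, so Theorem 3.2 and the spline approximation bound give
$$\|G\hat f-f\|_T=O_p\big(T^{-\nu/(2\nu+1)}\big).$$

For this procedure the rate does not depend on $K$ within the stated range. Under the conditions of Theorem 3.4, the penalized estimator misses this rate whenever $K/T^{(\nu+1)/(2\nu+1)}\to\infty$. In the sample norm, the rate claimed after CHL's Theorem 3.3 therefore needs a stronger upper bound on $K$ than $K/T\to0$.

## 4. Examples

**Variance bounds.** With quantile knots, (4) becomes
$$V=\sum_{j\ge0}\tau^{j+1}A_2^j\sigma^2,$$
which is (1) discounted at $\tau$. By Theorem 3.2 the error is asymptotically orthogonal to $1$ and $f$. The sample variance of the fitted ratio therefore tends to $\operatorname{Var}f(X_t)+\int V\,d\pi$. This lies between the two sides of the classical bound $\operatorname{Var}f(X_t)\le\operatorname{Var}F_t^*$.

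**Independent states.** Here $f=\mathbb Em/(1-\mathbb Em)$ is constant, so all fitted variation is noise. For quantile splines of any degree with $\tau\mathbb Em^2<1$,
$$V=\frac{\tau(1+f)^2\operatorname{Var}m}{1-\tau\,\mathbb Em^2}.$$
For uniform states and equal cells of degree zero, $\tau$ is replaced by $h=\tau(1-e^{-1/\tau})$. If $\mathbb Em<1<\mathbb Em^2$, the threshold is crossed at a finite $\tau$. Beyond it the mean squared error diverges, although the sample mean of the fitted ratios still converges to $f$.

## 5. Conclusion

The number of knots determines how much hindsight enters the two-stage solution of an Euler equation. Below the threshold, hindsight adds volatility according to (4) but adds no first-order bias. It can be removed by smoothing the solution. Under our covariance condition it cannot be removed by penalizing the second stage.

We have not treated unbounded discount factors, which excludes the untruncated Gaussian benchmark. Beyond the threshold our results cover only step functions. Whether the genericity of $\beta$ can be dropped for splines remains open.

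## References

Aida, S., Stroock, D., 1994. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Mathematical Research Letters 1.

Basak, A., Zeitouni, O., 2020. Outliers of random perturbations of Toeplitz matrices with finite symbols. Probability Theory and Related Fields 178.

Bekker, P., 1994. Alternative approximations to the distributions of instrumental variable estimators. Econometrica 62.

Bordenave, C., Chafaï, D., García-Zelada, D., 2022. Convergence of the spectral radius of a random matrix through its characteristic polynomial. arXiv:2012.05602.

Bordenave, C., Qiu, Y., Zhang, Y., 2020. Spectral gap of sparse bistochastic matrices with exchangeable rows. arXiv:1805.06205.

Borovička, J., Stachurski, J., 2021. Stability of equilibrium asset pricing models: A necessary and sufficient condition. arXiv:1910.00778.

Bradtke, S., Barto, A., 1996. Linear least-squares algorithms for temporal difference learning. Machine Learning 22.

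Brellmann, D., Berthier, E., Filliat, D., Frehse, G., 2024. On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518.

Chen, N., Litvak, N., Olvera-Cravioto, M., 2017. Generalized PageRank on directed configuration networks. Random Structures & Algorithms 51.

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Chen, Z., Kelly, B., Malamud, S., 2025. Limits to (machine) learning. arXiv:2512.12735.

Christensen, T., 2017. Nonparametric stochastic discount factor decomposition. Econometrica 85.

Coste, S., Lambert, G., Zhu, Y., 2022. The characteristic polynomial of sums of random permutations and regular digraphs. arXiv:2204.00524.

Cui, L., Hong, Y., Li, Y., n.d. Solving asset pricing models via nonparametric two-stage penalized B-spline regression. Working paper.

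Cui, L., Hong, Y., Li, Y., 2021. Solving Euler equations via two-stage nonparametric penalized splines. Journal of Econometrics 222.

Diaconis, P., Freedman, D., 1980. De Finetti's theorem for Markov chains. Annals of Probability 8.

Diaconis, P., Shahshahani, M., 1981. Generating a random permutation with random transpositions. Zeitschrift für Wahrscheinlichkeitstheorie 57.

Duan, Y., Wang, M., Wainwright, M., 2021. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.

Durrett, R., Liggett, T., 1983. Fixed points of the smoothing transformation. Zeitschrift für Wahrscheinlichkeitstheorie 64.

Fulton, W., Harris, J., 1991. Representation Theory: A First Course. Springer.

Grossman, S., Shiller, R., 1981. The determinants of the variability of stock market prices. American Economic Review 71.

Hall, C., Puder, D., Sawin, W., 2018. Ramanujan coverings of graphs. Advances in Mathematics 323.

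Lazaric, A., Ghavamzadeh, M., Munos, R., 2012. Finite-sample analysis of least-squares policy iteration. Journal of Machine Learning Research 13.

LeRoy, S., Porter, R., 1981. The present-value relation: Tests based on implied variance bounds. Econometrica 49.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18.

Shiller, R., 1981. Do stock prices move too much to be justified by subsequent changes in dividends? American Economic Review 71.

## Appendix: Mathematical Proofs

We write $Y\prec y$, or $Y=O_\prec(y)$, if $Y=O_p(T^\delta y)$ for every $\delta>0$. "W.p.a.1" means with probability approaching one. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $Q=M\Pi$.

Only Lemma A.6 uses the randomness of $\beta$. The other estimates hold for each fixed $\beta$, and hence jointly by dominated convergence.

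### A.1. Reordering the sample

**Lemma A.1.** *There are $\pi$-densities $u_a,v_a\le C$ and weights $w_a\asymp a^{-4}$ for $a\ge1$, none depending on $T$, with the following property. For some integers $R=T^{o(1)}\to\infty$ and some $w_0=w_0(T)$ with a positive limit, and with $u_0=v_0=1$,*
$$0\le p(x,y)-\sum_{a=0}^Rw_au_a(x)v_a(y)=o(1/T)\quad\text{uniformly.}$$

**Proof.** Let $c=\inf p$. Approximate the first few $\phi_j,\psi_j$ uniformly by simple functions, treat the errors as new terms, and rescale. This gives $p=p^0+\sum_j\phi_j\psi_j$, where $p^0$ is constant on the rectangles of a finite partition. We can arrange that $\|\phi_j\|_\infty,\|\psi_j\|_\infty\le c_j/2$, with $c_j\asymp j^{-2}$ and $\sum c_j^2<c/4$.

Then $p^0-c/2$ is a finite sum of nonnegative products. So is
$$\phi_j\psi_j+c_j^2=\tfrac12\sum_\pm(c_j\pm\phi_j)(c_j\pm\psi_j).$$
Choose $J=T^{o(1)}\to\infty$ with $\epsilon_J=\sum_{j>J}\|\phi_j\|_\infty\|\psi_j\|_\infty=o(1/T)$. Keep the terms $j\le J$, normalize the products, and put $w_0=c/2-\sum_{j\le J}c_j^2-\epsilon_J$. The remainder lies in $[0,2\epsilon_J]$. □

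In limiting expressions $w_0$ denotes its limit, so that $p=\sum_{a\ge0}w_au_av_a$.

Independently for each $t<T$, give the transition from $X_t$ to $X_{t+1}$ the *label* $Z_t=a$ with probability $w_au_a(X_t)v_a(X_{t+1})/p(X_t,X_{t+1})\le Cw_a$. W.p.a.1 every transition receives a label, and we condition on this event. The closing transition gets label $0$. The joint density of states and labels is a constant $1+o(1)$ times
$$\prod_{t<T}w_{Z_t}u_{Z_t}(X_t)v_{Z_t}(X_{t+1}).\tag{A1}$$

Renumber the observations uniformly at random. Let $\omega i$ be the successor of $i$, so that $(Sg)_i=g_{\omega i}$. The *card* of $i$ lists its state, its incoming label and its outgoing label. Let $\mathcal C$ be the list of cards, which determines $\Pi$ and $Q$. Let $I_a$ and $O_a$ be the sets with incoming and outgoing label $a$. They have the same size $T_a$.

Expression (A1) depends only on $\mathcal C$, and each cyclic order arises from $T_0$ linear orders. Given $\mathcal C$, therefore, $\omega$ is uniform among the $T$-cycles that map each $O_a$ onto $I_a$.

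Let $\mathbb P^*$ be the law of independent uniform bijections $O_a\to I_a$. Let $E_O$ and $E_I$ have columns $1_{O_a}/\sqrt{T_a}$ and $1_{I_a}/\sqrt{T_a}$. Put
$$\bar S=\mathbb E^*S=E_OE_I',\qquad U=S-\bar S.$$

Under the *reference law* the cards are i.i.d. Each state has law $\pi$. Given the state $x$, the two labels are independent, with probabilities $w_av_a(x)$ and $w_au_a(x)$. The missing mass $o(1/T)$ goes to a dummy label, and its effect on the means below is negligible.

**Lemma A.2.** *We have $\max_a|T_a-Tw_a|\prec\sqrt T$. If an event about the cards has reference probability at most $\exp(-T^\delta)$ for some $\delta>0$, its actual probability tends to zero.*

**Proof.** Geometric mixing gives $\mathbb E(T_a-Tw_a)^2=O(T)$, which proves the first claim. At most $T\prod_aT_a!$ of the $T!$ orders are compatible with given cards. By Stirling's formula, the ratio of the actual density to the reference density is at most
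$$\frac{CT\prod_aT_a!}{T!\prod_aw_a^{T_a}}\le T^{CR}\exp\Big\{\sum_aT_a\log\frac{T_a}{Tw_a}\Big\}.$$
The sum is at most $\sum_a(T_a-Tw_a)^2/(Tw_a)+o(1)\prec1$. □

Let $\eta_i$ be a bounded function of the state and outgoing label of $i$, centered given the state under the reference law. Let a vector $g$ and a matrix $B$, with $\|B\|\le C$, depend only on states and incoming labels. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the conditional probability that $\eta'B\eta$ deviates from its mean by $y$ by $2\exp\{-c\min(y^2/\|B\|_F^2,\,y/\|B\|)\}$. With Hoeffding's inequality and Lemma A.2, it yields
$$g'\eta\prec\|g\|,\qquad\|B\eta\|\le C\|B\|_F+O_\prec(1),\qquad\eta'B\eta-\sum_iB_{ii}\mathbb E(\eta_i^2\mid X_i)\prec\sqrt T.\tag{A2}$$
The expectation here is under the reference law. These bounds hold simultaneously for polynomially many choices, and also with the two kinds of label exchanged.

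In particular, let $B$ depend only on the states. Applying (A2) twice gives the first bound below. Hoeffding's inequality for i.i.d. cards gives the second, for any bounded function $g$. Both are uniform in the labels:
$$1_{I_a}'B1_{O_{a'}}-w_aw_{a'}v_a'Bu_{a'}\prec\sqrt T,\qquad\frac1{T_a}\sum_{i\in I_a}g(X_i)-\int gv_a\,d\pi\prec T^{-1/2}.\tag{A3}$$

**Lemma A.3.** *There is a function $q$ of the cards, with $1/q=O_p(1)$, that has the following property. Delete from $S$ a given set of rows containing $n$ elements of $O_0$. Given $\mathcal C$, the law of what remains has density at most $T_0/\{q\max(n,1)\}$ with respect to its law under $\mathbb P^*$.*

**Proof.** Let $\omega_+$ be the restriction of $\omega$ to nonzero labels. Let $q$ be the $\mathbb P^*$-probability that $\omega_+$ has no cycle. An acyclic $\omega_+$ consists of $T_0$ paths and can be completed to a $T$-cycle in $(T_0-1)!$ ways. Its actual law is therefore $\mathbb P^*$ conditioned on having no cycle.

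Given $\omega_+$, the paths are joined by a uniform cyclic permutation. Under $\mathbb P^*$ they are joined by a uniform permutation. After $n\ge1$ deletions, a feasible configuration has probability $(n-1)!/(T_0-1)!$ in the first case and $n!/T_0!$ in the second. The ratio is $T_0/n$, and for $n=0$ it is $T_0$.

It remains to bound $1/q$. Up to the constant $1+o(1)$, the density of $(\mathcal C,\omega_+)$ is
$$\frac{T_0!}{T!}\,w_0^{T_0-1}\prod_{a\ge1}\prod_{i\in O_a}w_au_a(X_i)v_a(X_{\omega i})\cdot1\{\omega_+\text{ has no cycle}\}.$$
Dropping the indicator, while keeping $T_0\ge1$, gives total mass at least $\mathbb E(1/q)$.

A cycle of length $k$ integrates to a number $t_k\le C(1-w_0)^{k-1}$. If a given set of $l$ points lies on cycles, the other points contribute at most $(T-l)!/T!$, by (A1) for a sample of length $T-l$. Up to the same constant, the total mass is thus at most
$$\sum_l\frac1{l!}\sum_{\text{permutations of }l\text{ points}}\ \prod_{\text{cycles}}t_{\text{length}}=\exp\sum_k\frac{t_k}k\le C.\qquad\square$$

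### A.2. Cramer's rule

We treat two cases together. Under the hypotheses of Theorem 3.1, let $s=2$, $U_s=U$ and $H_s=H$. Under those of Theorem 3.3, let $s=1$, $U_s=S$ and $H_s=I$. In the second case $\Pi$ is doubly stochastic, and $\|g-\Pi g\|_T\to_p0$ for bounded $g$, by approximation with continuous functions.

**Lemma A.4.** *Put $\gamma_{aa'}=T_a^{-1}\sum_{i\in I_a,\,j\in O_{a'}}|Q_{ij}|^s$. There are constants $\rho_a\asymp(1+a)^2$ and $\theta<1$ such that, w.p.a.1,*
$$\theta_a:=\rho_a^{-1}\sum_{a'}\gamma_{aa'}\rho_{a'}\le\min(\theta,\,C/\rho_a)\quad\text{for all }a\le R.$$
*If $H_s=0$, then $\sum_a\theta_a\to_p0$.*

**Proof.** The matrix $(|Q_{ij}|^s)$ has bounded row and column sums. By (A3), w.p.a.1 $\gamma_{aa'}\le Cw_{a'}$ for all labels, and
$$\gamma_{aa'}\to_p\Gamma_{aa'}=w_{a'}\int m^sv_a\,H_su_{a'}\,d\pi .$$
Exchanging the two factors of a product preserves the spectral radius. Hence $\Gamma$ has spectral radius $r(H_sA_s)<1$ on $\ell^\infty$.

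Take $r(H_sA_s)<\theta'<\theta<1$. Put $\rho_a^0=(1+a)^2$ and $\rho=\sum_{k\ge0}(\Gamma/\theta')^k\rho^0$. Since $\Gamma\rho^0$ is bounded, $\rho-\rho^0$ is bounded, and $\Gamma\rho\le\theta'\rho$. The bound $\theta_a\le C/\rho_a$ follows from $\sum w_a\rho_a<\infty$ and handles large $a$. Dominated convergence handles the finitely many other labels and gives the last claim. □

For vectors $g,b$ determined by the cards, define
$$D(z)=\det(I-zU_sQ)=\sum_kD_kz^k,\qquad D(z)(I-zU_sQ)^{-1}U_sb=\sum_kN_kz^k,$$
$$\mathcal N_O(g)=\sum_a\rho_a\sum_{j\in O_a}|g_j|^s,\qquad\mathcal N_I(b)=\sum_a\frac1{T_a\rho_a}\sum_{i\in I_a}|b_i|^s.$$
Note that $N_k=\sum_{j\le k}D_{k-j}(U_sQ)^jU_sb$.

**Lemma A.5.** *There is $\vartheta<1$ such that, w.p.a.1, for all $k$, $g$ and $b$,*
$$\mathbb E(|D_k|^s\mid\mathcal C)\le Cq^{-1}\vartheta^k,\qquad\mathbb E(|g'N_k|^s\mid\mathcal C)\le Cq^{-1}\vartheta^k\,\mathcal N_O(g)\,\mathcal N_I(b).$$
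*The same bounds hold under $\mathbb P^*$ with $q=1$.*

**Proof.** For $s=1$, use coordinate bases and put $n_a=T_a$. For $s=2$, use orthonormal bases of the zero-sum vectors on each $I_a$ and each $O_a$, and put $n_a=T_a-1$. In that case compress $Q$, $g$ and $b$ to these spaces, which does not increase the sum of squares of any block.

A set of basis vectors has *type* $\mathbf k=(k_a)$ if it contains $k_a$ vectors of label $a$. Put $\binom{\mathbf n}{\mathbf k}=\prod_a\binom{n_a}{k_a}$. A minor $\det(U_s)_{\mathsf{JI}}$ vanishes unless $\mathsf I$ and $\mathsf J$ have the same type.

*Step 1: combinations of minors.* Let $F=\sum c_{\mathsf{IJ}}\det(U_s)_{\mathsf{JI}}$, where the sum is over pairs of size $k$ and common type, and the coefficients depend on $\mathcal C$. Then
$$\mathbb E^*|F|^s\le\sum|c_{\mathsf{IJ}}|^s\Big/\binom{\mathbf n}{\mathbf k}.\tag{A4}$$
For $s=1$ this is the triangle inequality.

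For $s=2$, the exterior powers of the standard representation of a symmetric group are absolutely irreducible and pairwise inequivalent (Fulton and Harris, 1991, Proposition 3.12 and Exercise 4.6). The minors of type $\mathbf k$ are thus the entries of an irreducible orthogonal representation of the product group, of dimension $\binom{\mathbf n}{\mathbf k}$. Schur orthogonality gives (A4) with equality.

*Step 2: passing to the actual law.* Let $\Delta$ be diagonal with independent entries, equal to $0$ with probability $1/(k+1)$ and to $1$ otherwise. Regard $F$ as a combination of coordinate minors of $S$ of order $k$. Let $F_\Delta$ be the same combination for $\Delta S$. Then $\mathbb E_\Delta F_\Delta=\{k/(k+1)\}^kF$, and this factor is at least $1/e$.

For fixed $\Delta$, the right side of (A4) also bounds $\mathbb E^*|F_\Delta|^s$. For $s=1$, terms have merely been dropped. For $s=2$, $U$ has been multiplied by the compression of $\Delta$ to the zero-sum spaces. That compression is a block-diagonal contraction, so its exterior powers are contractions that preserve types.

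The number $n$ of deleted rows in $O_0$ is binomial, so $\mathbb E_\Delta\{T_0/\max(n,1)\}\le2(k+1)$. By Jensen's inequality and Lemma A.3, (A4) holds for $\mathbb E(\cdot\mid\mathcal C)$ with an extra factor $C(k+1)/q$.

*Step 3: the coefficients.* By Cauchy–Binet, $D_k$ has coefficients $c_{\mathsf{IJ}}=\pm\det Q_{\mathsf{IJ}}$. Differentiating $\det\{I-U_s(zQ+tbg')\}$ at $t=0$ shows that $g'N_{k-1}$ has coefficients $\pm\sum_{i\in\mathsf I}b_i\det Q^i_{\mathsf{IJ}}$. Here $Q^i$ is $Q$ with row $i$ replaced by $g'$.

Write $a(i)$ for the label of a basis vector. For any matrix $B$ and any $\mathsf I$ of type $\mathbf k$,
$$\sum_{\mathsf J\text{ of type }\mathbf k}|\det B_{\mathsf{IJ}}|^s\le\prod_{i\in\mathsf I}\Big(\rho_{a(i)}^{-1}\sum_j|B_{ij}|^s\rho_{a(j)}\Big).$$
To see this, weight the columns and sum over all $\mathsf J$. Then use Cauchy–Binet and Hadamard's inequality if $s=2$, and the Leibniz formula if $s=1$.

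Dividing the sum over $\mathsf I$ by $\binom{\mathbf n}{\mathbf k}$ turns it into an average. By Maclaurin's inequality, the average product of $l$ nonnegative numbers drawn without replacement is at most the $l$-th power of their mean. Apply this within each label, after fixing the replaced row in the case of $N_{k-1}$. With
$$\tilde\theta_a=\frac{T_a\theta_a}{T_a-2},\qquad\Sigma_k=\sum_{|\mathbf k|=k}\prod_a\tilde\theta_a^{k_a},$$
the right side of (A4) is at most $\Sigma_k$ for $D_k$. It is at most $2k^2\mathcal N_O(g)\mathcal N_I(b)\Sigma_{k-1}$ for $g'N_{k-1}$.

For $\bar\theta\in(\theta,1)$, Lemma A.4 gives $\Sigma_k\le\bar\theta^k\prod_a(1-\tilde\theta_a/\bar\theta)^{-1}\le C\bar\theta^k$. Any $\vartheta\in(\bar\theta,1)$ absorbs the polynomial factors. □

**Lemma A.6.** *$1/D(1)=O_p(1)$.*

**Proof.** In case (a) of Assumption 3.4, $\Sigma_k\le(\sum_a\tilde\theta_a)^k$ gives $D(1)\to_p1$.

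In general, Lemma A.5 shows that $\sup_{|z|<z_0}|D(z)|=O_p(1)$ for some $z_0>1$. By Montel's theorem, the analytic functions on this disc with a given bound and with value $1$ at $0$ form a compact family.

In case (b), $\|U_sQ\|\le\bar m$, so $D$ has no zero in $|z|<1/\bar m$. Compactness and Hurwitz's theorem bound $|D(1)|$ from below.

In case (c), form $D$ at the upper endpoint $\beta_1$ of the interval. The required determinant is then $D(\beta/\beta_1)$. No member of the family vanishes identically. By compactness, the Lebesgue measure of $\{z\in[0,1]:|D(z)|<\epsilon\}$ tends to zero with $\epsilon$, uniformly over the family. □

Now let $s=2$ and $W=(I-UQ)^{-1}U$, so that $Wb=D(1)^{-1}\sum_kN_k$. For matrices $G,B$ determined by the cards, Lemmas A.5 and A.6 give
$$\|GWB\|_F^2=O_p\{\mathcal N_O(G)\,\mathcal N_I(B)\}\prec\|G\|_F^2\|B\|_F^2/T.\tag{A5}$$
Here $\mathcal N_O$ is summed over rows and $\mathcal N_I$ over columns. The tail bound implicit in $O_p$ does not depend on $G$ or $B$.

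### A.3. Quadratic forms

For $i,i'\in O_a$, a tilde on a function of $\omega$ denotes its value after exchanging the successors of $i$ and $i'$. Put
$$|\nabla F|^2=\sum_aT_a^{-1}\sum_{i,i'\in O_a}(\tilde F-F)^2 .$$
The spectral gap of random transpositions (Diaconis and Shahshahani, 1981), tensorized over labels, gives $\operatorname{Var}^*F\le\mathbb E^*|\nabla F|^2$.

As in Aida and Stroock (1994), apply this to $|F|^n$. Symmetry of the exchange and Hölder's inequality give $\|F\|_{L^{2n}}^2\le\|F\|_{L^n}^2+2n^2\|\nabla F\|_{L^{2n}}^2$. Hence, under $\mathbb P^*$,
$$\|F-\mathbb E^*F\|_{L^n}\le C_n\|\nabla F\|_{L^n},\qquad n=2,4,8,\dots\tag{A6}$$
By Lemma A.3, events of $\mathbb P^*$-probability $o(1/T)$ are negligible under the actual law.

**Lemma A.7.** *Let $b$ and a symmetric matrix $B$ be determined by the cards, with $\|b\|_\infty\prec1$, $\mathcal N_I(b)=O_p(1)$ and $\|B\|\le C$. Put $\mathbf x=Wb$ and $\nu_a=T_a^{-1}\sum_{i\in O_a}\mathbf x(i)^2$. Then*
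$$\mathbf x'B\mathbf x=\sum_a\nu_a\sum_{i\in O_a}B_{ii}+o_p(T).$$

**Proof.** Subtracting a diagonal matrix that is constant on each $O_a$, we may assume $\sum_{i\in O_a}B_{ii}=0$ for every $a$. Put $\mathbf y_0=b$, $\mathbf x_j=U\mathbf y_j$ and $\mathbf y_{j+1}=Q\mathbf x_j$.

By Lemmas A.5 and A.6, $\mathbf x$ is within $O_p(\vartheta^{\ell/2}\sqrt T)$ of a combination of $\mathbf x_0,\dots,\mathbf x_\ell$ with $O_p(1)$ coefficients, uniformly in $\ell$. So it suffices to prove $\mathbf x_k'B\mathbf x_j=o_p(T)$ for fixed $j,k$.

Fix cards for which Lemma A.5 applies and $\|b\|_\infty\le T^{o(1)}$, and work under $\mathbb P^*$. Call a variable *moderate* if each of its moments is at most $T^{o(1)}$.

*Step 1: coordinates are moderate.* Since $\tilde U-U=(e_i-e_{i'})(e_{\omega i'}-e_{\omega i})'$,
$$\tilde{\mathbf x}_j-\mathbf x_j=\sum_{l\le j}\mu_l(UQ)^{j-l}(e_i-e_{i'}),\qquad\mu_l=\tilde{\mathbf y}_l(\omega i')-\tilde{\mathbf y}_l(\omega i).\tag{A7}$$
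By induction, $|\mu_l|\le C\max_{l'\le l}\|\mathbf y_{l'}\|_\infty$. For any fixed $g$ with $\|g\|\le C$, it follows that $|\nabla(g'\mathbf x_j)|\le C\max_{l\le j}\|\mathbf y_l\|_\infty$.

The vector $\mathbf x_j$ is a combination of $N_0,\dots,N_j$ whose coefficients are polynomials of degree at most $j$ in $D_1,\dots,D_j$. Lemma A.5 therefore bounds the median of $|g'\mathbf x_j|$ by $T^{o(1)}$. By (A6), $g'\mathbf x_j$ is moderate once $\max_{l\le j}\|\mathbf y_l\|_\infty$ is.

Take for $g$ the rows of $Q$ and of $B$, and use high moments to bound the maximum over coordinates. By induction, all $\|\mathbf y_j\|_\infty$ and $\|B\mathbf x_j\|_\infty$ are moderate.

*Step 2: diagonal entries are small.* Let $g_1,g_2$ be fixed vectors of bounded norm, and put $\epsilon=1/(4l+4)$. The event $\max_{n\le l}|D_n|>T^\epsilon$ has probability $O(T^{-2\epsilon})$. On it, we use the deterministic bound $|g_1'(UQ)^lUg_2|\le C$. Off it, we use the polynomial representation of Step 1 and Lemma A.5 with $b=g_2$. For some $c>0$,
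$$\mathbb E^*|g_1'(UQ)^lUg_2|^2\le CT^{-2\epsilon}+T^{-1/2+o(1)}\le T^{-c}.$$
Thus $\sum_i\mathbb E^*L_{ii}^2=O(T^{1-c})$ for $L=B(UQ)^l$ with $l\ge1$. The same holds for $L=SQ(UQ)^l$ with $l\ge0$, because this matrix differs from $(UQ)^{l+1}$ by a matrix of bounded norm and rank at most $R+1$.

For any $L$ of bounded norm, we also have $\sum_aT_a^{-1}\sum_{i,i'\in O_a}|L_{ii'}|\le T^{1/2+o(1)}$.

*Step 3: the mean.* Let $\mathbf h=B\mathbf x_k$. Invariance of $\mathbb P^*$ under exchanges gives
$$\mathbb E^*\mathbf h'U\mathbf y_j=\sum_a\frac1{T_a}\sum_{i,i'\in O_a}\mathbb E^*\big[\tilde{\mathbf h}(i)\,\tilde{\mathbf y}_j(\omega i')-\mathbf h(i)\,\mathbf y_j(\omega i')\big].$$
Expand by (A7). Apart from the term $B_{ii}\mu_k$ in $\tilde{\mathbf h}(i)-\mathbf h(i)$, every increment contains a matrix entry controlled in Step 2. The same is true of $\tilde{\mathbf y}_l-\mathbf y_l$ at $\omega i$ and $\omega i'$. All other factors are moderate.

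By Cauchy–Schwarz, up to $O(T^{1-c'})$ for some $c'>0$, the mean is the expectation of
$$\sum_a\frac1{T_a}\sum_{i,i'\in O_a}B_{ii}\{\mathbf y_k(\omega i')-\mathbf y_k(\omega i)\}\,\mathbf y_j(\omega i')=-\sum_a\bar{\mathbf y}_{j,a}\sum_{i\in O_a}B_{ii}\mathbf x_k(i).$$
Here $\bar{\mathbf y}_{j,a}$ is the average of $\mathbf y_j$ over $I_a$, and we used $\sum_{i\in O_a}B_{ii}=0$. By Step 1, the right side is $\sqrt T$ times a moderate variable.

*Step 4: fluctuations.* By (A7) and Step 1, $T^{-1/2}|\nabla(\mathbf x_k'B\mathbf x_j)|$ is moderate. By (A6), the form is within $T^{3/4}$ of its mean outside an event of $\mathbb P^*$-probability $o(1/T)$. □

### A.4. Proofs of the main results

**Proof of Theorems 3.1 and 3.2.** Let $\bar\xi_a=\int\xi v_a\,d\pi$. For $i\in O_a$ put $\eta_i=\bar\xi_a-f(X_i)$, which is centered because $P\xi=f$. Define
$$b=\xi+Q\eta,\qquad\mathbf x=Wb,\qquad\zeta^0=\eta+\mathbf x,\qquad f^\circ=\Pi f-f.$$
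By (A2), $\|b\|_\infty\prec1$, and w.p.a.1 $\sum_{i\in I_a}b_i^2\le CT_a$ for all $a$. Hence $\mathcal N_I(b)=O_p(1)$. By (A3), $\bar S\xi-f=\eta+E_Oc^0$ with $\|c^0\|\prec1$.

*Step 1: solving (2).* Through $\hat f=\Pi(f+\zeta)$, solutions of (2) correspond one to one with solutions of
$$\zeta=S(\xi+Mf^\circ+Q\zeta)-f.$$
Substituting $S=U+E_OE_I'$, this equation is equivalent to the pair
$$\zeta=\eta+E_Oc+W(b+Mf^\circ+QE_Oc),$$
$$(I-E_I'QE_O-E_I'QWQE_O)\,c=c^0+E_I'\{Mf^\circ+Q\eta+QW(b+Mf^\circ)\}.$$

By (A5), $\|E_I'QWQE_O\|\prec T^{-1/2}$. By (A3) and Assumption 3.3(i), $E_I'QE_O$ converges in probability, in Hilbert–Schmidt norm, to the infinite matrix with entries $\sqrt{w_aw_{a'}}\int mv_au_{a'}\,d\pi$. The nonzero eigenvalues of this matrix are those of $A_1$. So w.p.a.1 the matrix multiplying $c$ has a bounded inverse, which proves existence and uniqueness.

By (A2) and (A5), the right side of the equation for $c$ has norm $O_\prec(T^{1/2-\alpha})$. Another use of (A5) gives
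$$\|\hat f-f-\Pi\zeta^0\|\prec T^{1/2-\alpha}.\tag{A8}$$

*Step 2: Theorem 3.2.* By (A2), $\|G\Pi\eta\|\le C\|G\|_F+O_\prec(1)$. Given the states, label $a$ has probability at most $Cw_a$. Markov's inequality then gives $\mathcal N_O(G\Pi)=O_p(\|G\|_F^2)$, so $\|G\Pi\mathbf x\|=O_p(\|G\|_F)$ by (A5). Together with (A8), this proves Theorem 3.2.

*Step 3: the variance equation.* Define the random function
$$\chi=\sum_{a\le R}w_au_a\{(\bar\xi_a-f)^2+\nu_a\}.$$
By (A5), $\sum_{a\ge\ell}w_a\nu_a=O_p(\sum_{a\ge\ell}w_a\rho_a)$, uniformly in $\ell$. So $\|\chi\|_\infty=O_p(1)$, and limits may be taken one label at a time.

For a bounded function $g$, consider two choices of weights. Either $g_i=g(X_i)$ and $\bar g=g$, or $g_i=g(X_i)1\{i\in I_a\}/w_a$ and $\bar g=gv_a$ for a fixed $a$. Put $B=\Pi\operatorname{diag}(g_i)\Pi$, so that $B_{jj}=\sum_ig_i\Pi_{ij}^2$.

Evaluate $\eta'B\eta$ by (A2) and $\mathbf x'B\mathbf x$ by Lemma A.7. The cross term is $O_\prec(\sqrt T)$ by (A5). Then (A2), (A3) and Assumption 3.3(ii) give
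$$T^{-1}\sum_ig_i(\Pi\zeta^0)_i^2=\int\bar g\,H\chi\,d\pi+o_p(1).\tag{A9}$$

Since $\mathbf x=U(\xi+Q\zeta^0)$, the number $\nu_a$ is the empirical variance of $\xi+Q\zeta^0$ over $I_a$. By (A2) and (A5), the inner products of $Q\zeta^0$ with $1_{I_a}$ and with $\xi1_{I_a}$ are $O_\prec(\sqrt T)$. Thus (A3) and (A9) with $g=m^2$ give
$$\nu_a=\int(\xi-\bar\xi_a)^2v_a\,d\pi+\int m^2v_a\,H\chi\,d\pi+o_p(1).$$

Multiply by $w_au_a$ and sum over $a$. By the law of total variance,
$$\chi=\sigma^2+A_2H\chi+o_p(1)\quad\text{in }L^\infty(\pi).$$
Since $r(A_2H)=r(HA_2)<1$, we obtain $H\chi\to_pH(I-A_2H)^{-1}\sigma^2=V$. Now (A8) and (A9) prove (4). □

**Proof of Theorem 3.3.** Take $s=1$ and $b=m$. Lemma A.6 gives existence and uniqueness. Put $\mathbf y_j=(SQ)^jSm\ge0$. Then $\hat f^{(\ell)}=\Pi\sum_{j<\ell}\mathbf y_j$ is the $\ell$-th iterate of (2) started from zero.

*Step 1: finitely many iterations.* To compute $\hat f_t^{(\ell)}$, open the cell of $X_t$, pass to the successors of all its members, open their cells, and continue to depth $\ell$. We show that, for a uniformly chosen $t$, this exploration converges in law to the tree in (5).

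Fix a tree shape with cell sizes $N_c$. The observations visited form runs of consecutive dates. One run starts at the root, and one starts at each of the $N_c-1$ further members of each cell. Restrict attention to starting dates at least $\log^2T$ from each other and from the ends of the sample. Also restrict to states that produce no coincidences of cells other than those the shape prescribes.

Since $p$ is bounded above and below, the joint density of the runs is $1+o(1)$ times the product of their stationary densities. Let $\Lambda_c=\pi'(x_c)/\tau$, where $x_c$ is the state that opened cell $c$. Summing over starting dates and integrating the further members over their cells gives the limiting factor $\prod_c\Lambda_c^{N_c-1}/(N_c-1)!$. By continuity, their successors have limiting density $p(x_c,\cdot)$.

Given the runs, any $k$ other dates all fall in the opened cells with probability $O(T^{-k})$. All but $o(T^k)$ of these $k$-tuples are well separated from each other and from the runs. So the number of other observations in the opened cells has $k$-th factorial moment tending to $(\sum_c\Lambda_c)^k$. It is therefore zero with probability tending to $\exp(-\sum_c\Lambda_c)$.

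These factors form the density of the tree. That density has total mass one, so by Fatou's lemma the excluded configurations are negligible. The same calculation with two roots gives two independent trees. The iterates are bounded for fixed $\ell$, so Chebyshev's inequality yields
$$T^{-1}\sum_t\varphi(X_t,\hat f_t^{(\ell)})\to_p\int\mathbb E\,\varphi\big(x,F^{(\ell)}(x)\big)\,\pi(dx).\tag{A10}$$
The calculation at depth one also identifies $H$ as multiplication by $h$.

*Step 2: the remainder.* We have $\mathbb EF^{(\ell)}=\sum_{j=1}^\ell A_1^j1$. Enlarging $\vartheta<1$ if necessary, (A10) gives $T^{-1}\|\mathbf y_j\|_1\le C\vartheta^j+o_p(1)$. The definition of $N_k$ gives the identity
$$D(1)\,(\hat f-\hat f^{(\ell)})=\Pi\Big(\sum_{k\ge\ell}N_k-\sum_{j<\ell}\mathbf y_j\sum_{k\ge\ell-j}D_k\Big).$$

Fix $\vartheta_1\in(\vartheta,1)$. By Lemma A.5, $\sup_k\vartheta_1^{-k}(|D_k|+\|N_k\|_1/T)=O_p(1)$. With Lemma A.6,
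$$T^{-1}\|\hat f-\hat f^{(\ell)}\|_1\le O_p(1)\,(\ell+1)\vartheta_1^\ell+o_p(1),$$
where the $O_p(1)$ factor does not depend on $\ell$. Also $\mathbb E(F_\tau-F^{(\ell)})\le C\vartheta^\ell$, uniformly in $x$ and $\tau$. Letting $\ell\to\infty$ in (A10) proves the convergence claim.

*Step 3: properties of the limit.* (i) The average of $n$ i.i.d. variables decreases in convex order with $n$. It increases when the summands increase in convex order. The variable $N$ decreases stochastically with $\tau$, and $N\equiv1$ gives $F^*$. Induction in (5) and passage to the $L^1$ limit give the ordering, with Jensen's inequality supplying the lower end.

As $\tau\to0$ we have $N\to\infty$, and as $\tau\to\infty$ we have $N\to1$, in probability and uniformly in $x$. With the uniform truncation bound, this gives the two limits.

(ii) Starting (5) from $f$ instead of $0$ gives the conditional expectation of $F_\tau$ given the first $\ell$ generations. Its variance satisfies $V_{\ell+1}=h(\sigma^2+A_2V_\ell)$ with $V_0=0$. Martingale convergence gives the series, which is finite if $r(hA_2)<1$.

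Suppose $r(hA_2)\ge1$. Then $m$ is not constant, since a constant $m$ would be below one. So $\xi$ is not constant and $\inf\sigma^2>0$. The kernel of $hA_2$ is bounded above and below, so
$$\inf(hA_2)^j1\ge c\sup(hA_2)^j1\ge c$$
for every $j$, and the series diverges. Applying the convergence claim to $\varphi=\min\{(y-f(x))^2,n\}$ and letting $n\to\infty$ gives $\|\hat f-f\|_T\to_p\infty$.

(iii) Take $1<m_1<\bar m$. With probability at least $c^j$, the first $j$ generations form a single line on which $m>m_1$. On that event $F_\tau(x)>m_1^j$. □

**Proof of Theorem 3.4.** Let $\psi=Sm-1$ and $\varepsilon=S\xi-f$. The first-order condition of (3) in the direction of the constants is
$$\psi'\Pi\{\varepsilon+(SM-I)(\hat f_\lambda-f)\}=0.$$
Hence $|\psi'\Pi\varepsilon|\le(1+\bar m)^2\,T\,\|\hat f_\lambda-f\|_T$ for every $\lambda$.

An exchange alters two coordinates of $\psi$ and of $\varepsilon$ by bounded amounts, so $|\nabla(\psi'\Pi\varepsilon)|\le C\sqrt T$. By (A6) and Lemma A.3, $\psi'\Pi\varepsilon$ is within $O_\prec(\sqrt T)$ of
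$$\mathbb E^*\psi'\Pi\varepsilon=(\bar Sm-1)'\Pi(\bar S\xi-f)+\sum_a\hat\kappa_a\Big\{\sum_{i\in O_a}\Pi_{ii}+O(1)\Big\},$$
where $\hat\kappa_a$ is the sample covariance of $m$ and $\xi$ over $I_a$.

Let $\eta$ be as in the proof of Theorem 3.1. Define $\eta^m$ in the same way, with $m$ and $Pm$ in place of $\xi$ and $f$. By (A3), $\bar Sm-1=Pm-1+\eta^m$ and $\bar S\xi-f=\eta$, up to vectors of norm $O_\prec(1)$.

By (A2) and polarization, the first term is $\sum_i\Pi_{ii}\mathbb E(\eta_i^m\eta_i\mid X_i)+O_\prec(\sqrt T)$. By (A2) and (A3), the second is
$$\sum_i\Pi_{ii}\sum_aw_au_a(X_i)\operatorname{Cov}_{v_a}(m,\xi)+O_\prec(\sqrt T).$$
By the law of total covariance, their sum is $\sum_i\Pi_{ii}\kappa(X_i)+O_\prec(\sqrt T)$. Finally, $\sum_i\Pi_{ii}=\operatorname{rank}\Pi$. □

**Proof of Proposition 1.** Since $p$ and $\pi'$ are bounded below, the count in any fixed interval dominates a binomial variable with success probability proportional to its length. Chernoff's bound on a grid then shows that the mesh is $O_p(1/K+\log T/T)$. Splines of degree $d$ approximate a Hölder function of order $\nu\le d+1$ uniformly within a multiple of the mesh to the power $\nu$. This gives the rate. Approximating bounded functions by Lipschitz ones in $L^2(\pi)$ gives the first part of Assumption 3.3(i).

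Let $J$ be an interval and $\mathcal S$ the range of $\Pi$. At most $2(d+1)$ B-splines straddle an endpoint of $J$. So $\mathcal S$ has codimension at most $2(d+1)$ in $1_J\mathcal S\oplus1_{J^c}\mathcal S$. The projection on the larger space is block diagonal and differs from $\Pi$ by a projection of bounded rank. Therefore
$$\sum_{X_s\in J,\ X_t\notin J}\Pi_{st}^2=O(1),\qquad\sum_{X_t\in J}\Pi_{tt}=\dim(1_J\mathcal S)+O(1).$$

For each knot interval inside $J$, choose one observation in it and the B-spline whose support begins there. The resulting matrix is triangular with positive diagonal. Hence $\dim(1_J\mathcal S)$ equals the number of knot intervals in $J$ up to $O(1)$, and that number is $\tau T\pi(J)+o_p(T)$.

This proves Assumption 3.3(ii) with $H=\tau I$ for indicators of intervals. Since $\sum_t\Pi_{st}^2\le1$, approximation in $L^1(\pi)$ extends it to all bounded functions. □
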